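\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\opt{\mathsf{OPT}}
\def\E{\mathbb{E}}

\begin{document}
\title{Tight Bounds for Scheduling Multi-Phase Parallelizable Jobs With and Without Speed Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online problem of minimizing the total flow time of $n$ jobs on $N$ identical, divisible servers is considered, where each job passes through phases with arbitrary non-decreasing, sub-linear speed-up functions. A deterministic algorithm that observes only arrivals and departures is shown to be $O(\sqrt n)$-competitive without any resource augmentation. This matches a lower bound of Edmonds. More information does not help. When $N=\Omega(\sqrt n)$, a randomized algorithm that learns every phase of a job on its arrival still has competitive ratio $\Omega(\sqrt n)$, even if each phase is fully parallelizable or sequential. For these two phase types, information does help once the algorithm has speed $1+\epsilon$. For small $\epsilon$ and $N\ge 1/\epsilon^2$, the optimal competitive ratio is $\Theta(1/\epsilon)$ if jobs are revealed on arrival, and $\Theta(1/\epsilon^2)$ if only arrivals and departures are observed. In particular, the $O(1/\epsilon^2)$ guarantee of the LAPS algorithm of Edmonds and Pruhs is optimal among algorithms of the latter kind.
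\end{abstract}

\section{Introduction}
The benefit that a job draws from additional servers usually changes during its execution. The standard model describes a job as a sequence of phases, each with a speed-up function that maps the number of allotted servers to a processing speed. The scheduler divides $N$ servers among jobs that arrive over time, and seeks to minimize the sum of their response times, called the flow time.

Most guarantees for this problem give the online algorithm faster servers than the optimal offline algorithm $\opt$. Vaze \cite{vaze} studied what is possible on equal servers when the algorithm is told the current phase of each job. His jobs alternate between \emph{elastic} phases, with speed $x^{1/\alpha}$ on $x$ servers, and \emph{in-elastic} phases, with speed at most $1$. For every $\alpha>1$ he obtained a competitive ratio that depends only on $\alpha$. In that analysis a job on $x<1$ servers runs at speed $x^{1/\alpha}$ in either phase, so spreading the servers more thinly raises the total speed. The result gives no bound for $\alpha=1$ or for general speed-up functions.

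This leaves two questions. What is the best competitive ratio for multi-phase jobs on equal servers? How much is it worth to know the phases? We answer them by comparing two extremes. A \emph{blind} algorithm sees only arrivals and departures, while a \emph{clairvoyant} algorithm learns everything about a job when it arrives. Phase-aware algorithms lie between the two.

\subsection{Prior Work}
\subsubsection{Single Phase}
Let $n$ be the total number of jobs. On one server, Motwani, Phillips and Torng \cite{mpt} proved that deterministic blind algorithms have competitive ratio $\Omega(n^{1/3})$. Bruchhold, Eberle, Lindermayr and Skutella \cite{bels} recently gave the first sub-linear deterministic upper bound. They showed that the optimal ratio is $\Theta(n^{\sqrt2-1})$ when $n$ is unknown, and extended the upper bound to sequential jobs on identical servers. For such jobs, randomized blind algorithms achieve a polylogarithmic ratio \cite{bl}, and the optimal clairvoyant ratio on two or more servers is logarithmic \cite{lr}. Logarithmic clairvoyant bounds are also known for single-phase jobs of intermediate parallelizability \cite{impt}.

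\subsubsection{Multiple Phases}
For general speed-up functions, Edmonds \cite{edmonds} proved that randomized blind algorithms have competitive ratio $\Omega(\sqrt n)$ at unit speed and $\Omega(1/\epsilon)$ at speed $1+\epsilon$. Edmonds and Pruhs \cite{ep} showed that for each $0<\epsilon\le1$ the deterministic blind algorithm LAPS, with its parameter tuned to $\epsilon$, is $O(1/\epsilon^2)$-competitive at speed $1+\epsilon$. Speed augmentation also gives constant ratios for jobs described by directed acyclic graphs (DAGs) \cite{allm}. Jobs that alternate between fully parallelizable and sequential phases were studied under stochastic assumptions by Berg et al.\ \cite{berg22}.

At unit speed we know of no earlier $o(n)$ upper bound for general speed-up functions, and of no earlier polynomial lower bound for clairvoyant algorithms.

\subsection{Our contributions}
Call a job \emph{linear two-phase} if each of its phases is fully parallelizable or sequential. This is the case $\alpha=1$ of \cite{vaze}.
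\begin{itemize}
\item We give a deterministic blind algorithm, \textsc{Cascade}, that is $O(\sqrt n)$-competitive at unit speed for all non-decreasing, sub-linear speed-up functions and every $N$ (Theorem \ref{thm:main}). It does not need to know $n$.
\item Every randomized clairvoyant algorithm has ratio $\Omega(\min\{\sqrt n,N\})$ at unit speed, already for linear two-phase jobs with at most three phases (Theorem \ref{thm:clair}).
\item For small $\epsilon$ and $N\ge1/\epsilon^2$, every randomized blind algorithm with speed $1+\epsilon$ has ratio $\Omega(1/\epsilon^2)$, again for linear two-phase jobs (Theorem \ref{thm:blind}). This closes the gap between \cite{edmonds} and \cite{ep}.
\item For linear two-phase jobs, a clairvoyant algorithm with speed $1+\epsilon$ has ratio at most $1+3/\epsilon$ (Theorem \ref{thm:srpt}).
\end{itemize}
Together with \cite{ep}, these results give the following optimal ratios for linear two-phase jobs, in the worst case over $N$, with or without randomization.
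\begin{center}
\begin{tabular}{l|c|c}
 & unit speed & speed $1+\epsilon$, $\epsilon$ small\\ \hline
blind & $\Theta(\sqrt n)$ & $\Theta(1/\epsilon^2)$\\
clairvoyant & $\Theta(\sqrt n)$ & $\Theta(1/\epsilon)$
\end{tabular}
\end{center}
All entries except the bottom right one are also established for general speed-up functions.

The closest earlier algorithm is Capped Round Robin \cite{bels}. It keeps jobs in groups of scales $1,2,4,\dots$, moves a group down after the group below it has run for long enough, and uses a geometrically increasing estimate of $\opt$ that is initialized by a round robin run. \textsc{Cascade} shares these features. Capped Round Robin also caps the processing that a job receives in a group, and computes its estimate from the processing received so far. Both steps rely on allotted service being useful work, which fails with speed-up functions. \textsc{Cascade} limits the \emph{share} of the servers given to a job, serves each group in arrival order, and uses the overflow of a group as evidence that its estimate is too small.

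\section{System Model}\label{sec:model}
There are $N$ identical unit-speed servers. As in \cite{edmonds,vaze}, they form one divisible resource. At time $t$, job $j$ receives a \emph{share} $y_j(t)\ge0$, that is, $Ny_j(t)$ servers, where $\sum_jy_j(t)\le1$. The \emph{volume} allotted to a job during a set of times is the integral of its share over that set.

Job $j$ arrives at time $a_j$ and consists of finitely many phases, executed in order. A phase has a positive amount of work and a speed-up function $\Gamma:[0,1]\to[0,\infty)$. With share $y$, its work is processed at rate $\Gamma(y)$. We assume that $\Gamma$ is non-decreasing and positive on $(0,1]$, and that it is \emph{sub-linear}, meaning that $\Gamma(y)/y$ is non-increasing on $(0,1]$. We allow $\Gamma(0)>0$. This class contains the phases of \cite{vaze} for every $\alpha\ge1$.

A linear two-phase job has only the following two kinds of phases.
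\begin{itemize}
\item An \emph{elastic phase of volume $v$} has work $Nv$ and $\Gamma(y)=Ny$.
\item An \emph{in-elastic phase of length $\ell$} has work $\ell$ and $\Gamma(y)=\min\{Ny,1\}$.
\end{itemize}

Job $j$ departs at the time $d_j$ when its last phase is finished. With $n(t)$ denoting the number of outstanding jobs, the flow time is
\[
F=\sum_j(d_j-a_j)=\int n(t)\,dt .
\]
A blind algorithm knows only the past arrivals and departures and its own past allocations. A clairvoyant algorithm also learns the work and the speed-up function of every phase of job $j$ at time $a_j$.

\section{Metric}
An algorithm has \emph{speed} $s$ if all its processing rates are multiplied by $s$. Unless stated otherwise $s=1$, and $\opt$ always has unit speed. Let $F_o$ be the flow time of $\opt$, and $n_o(t)$ its number of outstanding jobs. The competitive ratio of an algorithm on a class of inputs is
\[
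\sup_\sigma\frac{\E[F(\sigma)]}{F_o(\sigma)},
\]
where the input $\sigma$ is chosen independently of the algorithm's random bits.

\section{Algorithm \textsc{Cascade}}\label{sec:algo}
Let $H$ be the smallest power of two that is at least $2$ and at least the number of jobs that have arrived so far. The algorithm maintains \emph{levels} $k=1,2,4,\dots,H$ and an estimate $G$. Level $k$ has a queue $Q_k$, ordered by arrival time with ties broken in a fixed way. Each level $k\ge2$ also has a clock $c_k$. A new level starts with an empty queue and with its clock at $0$.

{\bf Start-up:} Let the first arrival be at time $0$, and let $n_0$ jobs arrive then. Give each of them share $1/n_0$ until the first time $t_0>0$ at which a job departs or another job arrives. With $H$ determined by $n_0$, put the unfinished ones in $Q_H$ and set $G=Ht_0$. From then on, use the following rules.

{\bf Arrivals:} When jobs arrive, update $H$ and append them to $Q_H$.

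{\bf Scheduling:} Level $k$ is \emph{crowded} if $|Q_k|\ge2k$. The \emph{width} $w(t)$ is the highest crowded level. We set $w(t)=0$ if no level is crowded, and also during the start-up.

Case I, $w(t)=k\ge1$: give share $1/k$ to each of the $k$ oldest jobs of $Q_k$.

Case II, $w(t)=0$: give share $1$ to the oldest outstanding job, if there is one.

{\bf Moves:} Clock $c_k$ advances at rate $1$ while $w(t)<k$, and is paused otherwise. It \emph{expires} when it reaches $G/k$. At that moment:
\begin{itemize}
\item if $|Q_{k/2}|\le40\cdot\frac k2$, move all jobs of $Q_k$ to the end of $Q_{k/2}$ and reset $c_k$ to $0$;
\item otherwise, double $G$ and leave all queues and clocks unchanged.
\end{itemize}
At any one instant, departures are handled first, then expirations in increasing order of level, and then arrivals. A clock expires at most once in any interval shorter than $t_0/n$, so a bounded interval contains finitely many events.

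Our main result is the following.

\begin{theorem}\label{thm:main}
For every $N$ and every input of $n$ jobs with non-decreasing, sub-linear speed-up functions, the deterministic blind algorithm \textsc{Cascade}, at unit speed, satisfies $F\le2250\sqrt n\,F_o$.
\end{theorem}

The proof is in Appendix \ref{app:main}. We have not optimized the constant.

\begin{remark}
The allocation changes only at an arrival, a departure, or a move of a non-empty queue. Each job moves at most $\log_2(2n)$ times, so the servers are reallocated $O(n\log n)$ times.
\end{remark}

{\it Discussion:} A blind algorithm falls behind $\opt$ on recent jobs in two ways. It may give a large share to a job that cannot use it, and it may spend time on older jobs. Level $k$ limits each loss to $O(F_o/k)$. The first loss is small because no share exceeds $1/k$, so that wasting a unit of volume takes $k$ units of a job's time, for which $\opt$ also pays. The second loss is small because jobs move down once the lower levels have run for time $G/k$.

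Consequently, level $k$ contributes only $O(nF_o/k)$ to the flow time, even if it is charged for the lower levels that wait while it runs. This bound is good for large $k$. For small $k$ we use the fact that $Q_k$ never holds more than $O(k)$ jobs, which costs $O(kF_o)$. The two bounds meet at $k=\sqrt n$.

We next show that no amount of information about the jobs in the system improves the order of this guarantee.

\section{Lower Bound for Clairvoyant Algorithms}\label{sec:clair}

\begin{theorem}\label{thm:clair}
Let $m\ge100$ be an integer, $N\ge200m$, and $0\le\epsilon\le1/(10m)$. Every randomized clairvoyant algorithm with speed $1+\epsilon$ has competitive ratio at least $m/100$ on inputs of exactly $m^2+4m$ linear two-phase jobs, each with at most three phases.
\end{theorem}

With $\epsilon=0$ this gives $\Omega(\min\{\sqrt n,N\})$ for inputs of at most $n$ jobs, even if the number of jobs is known. For $0<\epsilon\le10^{-3}$ and $N\ge20/\epsilon$ it gives $\Omega(1/\epsilon)$.

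The algorithm will have to choose which of two kinds of jobs to send into their in-elastic phases first. The right choice depends on later arrivals. After a wrong choice, a stream of short jobs preserves the backlog, as in \cite{mpt,lr}.

\begin{proof}
Let $\rho=1-2m/N\ge0.99$. At time $0$, $m$ jobs of type A and $m$ jobs of type B arrive. Each has an elastic phase of volume $\rho/m$, then an in-elastic phase, and then another elastic phase of volume $\rho/m$. The in-elastic phase has length $2-1/m$ for type A and $4-1/m$ for type B.

A \emph{stream from time $\tau$} consists of purely elastic jobs of volume $1/m$, arriving at times $\tau,\tau+1/m,\tau+2/m,\dots$. The input continues in one of two ways.
\begin{itemize}
\item In $\sigma_1$, a stream of $m^2+2m$ jobs arrives from time $\tau_1=5$.
\item In $\sigma_2$, $2m$ purely elastic jobs of volume $\rho/m$ arrive at time $3$, and a stream of $m^2$ jobs arrives from time $\tau_2=6$.
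\end{itemize}

\emph{The offline schedules.} Before the stream, reserve $2m$ servers for the in-elastic phases. Run the elastic phases one at a time on the remaining share $\rho$, so that each takes time $1/m$. Use the following timetable, keeping a fixed order within each type.
\begin{center}
\begin{tabular}{c|cccccc}
 & $[0,1]$ & $[1,2]$ & $[2,3]$ & $[3,4]$ & $[4,5]$ & $[5,6]$\\ \hline
$\sigma_1$ & B first & A first & none & A last & B last & stream\\
$\sigma_2$ & A first & B first & A last & new jobs & new jobs & B last
\end{tabular}
\end{center}
Each in-elastic phase ends exactly when the last phase of its job is due to start. Each stream job runs on all servers as soon as it arrives. Hence $F_o(\sigma_1)\le10m+m+2$ and $F_o(\sigma_2)\le12m+4m+m$. Both are at most $17m$.

\emph{The algorithm's backlog.} Fix the random bits, and put $s=1+\epsilon$ and $\delta=1/m+4\epsilon\le0.014$. With the algorithm, an in-elastic phase takes time at least $2-\delta$ for type A and at least $4-\delta$ for type B. Let $x_A$ and $x_B$ be the fractions of the jobs of each type whose first phase is finished by time $1$. They are the same for both inputs, and $(x_A+x_B)\rho\le s$.

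Let $R_i$ be the total remaining elastic volume just before $\tau_i$ on input $\sigma_i$. Remaining elastic volume falls at rate at most $s$. On $\sigma_1$, at least $(1-x_B)m$ last phases are untouched at time $5-\delta$, so
\[
R_1\ge(1-x_B)\rho-s\delta .
\]
On $\sigma_2$, the last phases of all type B jobs and of at least $(1-x_A)m$ type A jobs are untouched at time $3-\delta$. A further volume $2\rho$ arrives at time $3$, so
\[
R_2\ge(4-x_A)\rho-s(3+\delta).
\]
Adding these gives $R_1+R_2\ge5\rho-4s-2s\delta\ge0.9$.

Throughout $[\tau_i,\tau_i+m)$, the stream volume that has arrived is at least the time elapsed since $\tau_i$. The remaining elastic volume therefore stays at least $R_i-\epsilon m\ge R_i-0.1$. No job has elastic volume above $2/m$, so $F(\sigma_i)\ge\frac{m^2}{2}(R_i-0.1)$. Thus $F(\sigma_1)+F(\sigma_2)\ge0.35m^2$ for every choice of the random bits. For one of the inputs, $\E[F]\ge0.175m^2\ge\frac m{100}F_o$.
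\end{proof}

\section{Speed Augmentation}\label{sec:speed}
With speed $1+\epsilon$ and no limit on the number of jobs, the blind and clairvoyant problems have different answers.

\subsection{Blind algorithms}

\begin{theorem}\label{thm:blind}
Let $0<\epsilon\le10^{-3}$ and $N\ge1/\epsilon^2$. Every randomized blind algorithm with speed $1+\epsilon$ has competitive ratio $\Omega(1/\epsilon^2)$. This holds on inputs of $2^{O(1/\epsilon)}$ linear two-phase jobs, each with a single phase.
\end{theorem}

Hiding sequential jobs among parallelizable ones is the idea behind the lower bounds of \cite{edmonds}. We do this on $\Theta(1/\epsilon)$ nested time scales. To avoid wasting its extra speed, the algorithm must then hold $\Omega(1/\epsilon)$ jobs per scale on average.

{\bf The input.} Let $b$ be the largest even integer with $b\le1/(192\epsilon)$. Then $b\ge4$ and $b\ge1/(400\epsilon)$. In this subsection, an elastic job of \emph{size} $x$ is one of volume $(1-\epsilon)x$. With share $y$, the algorithm reduces remaining size at rate $\lambda y$, where
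\[
\lambda=\frac{1+\epsilon}{1-\epsilon}\le1+3\epsilon\le1+\frac1{64b}.
\]
Define $L_0=1$ and
\[
B_i=L_i/b,\qquad x_i=B_i/b,\qquad L_{i+1}=(L_i-B_i)/2 .
\]
A \emph{period of depth $i$} has length $L_i$. For $i<b$, it consists of a \emph{burst} of length $B_i$ followed by two periods of depth $i+1$.

In the burst, $b$ \emph{candidate} jobs arrive, one every $x_i$ time units from its start. One candidate, chosen uniformly and independently of all other choices, is the \emph{decoy}. It is in-elastic with length $2B_i$. The other candidates are elastic with size $x_i$. One additional elastic job of size $x_i$ arrives at the start of the burst. All these jobs are said to have depth $i$.

In a period of depth $b$, there arrive $b^2$ elastic jobs of depth $b$ and size $x_b$, one every $x_b$ time units from its start. The input consists of $M=b^2$ consecutive periods of depth $0$, covering $[0,M]$.

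The total elastic size is exactly $M$. Moreover, if a period starts at time $u$ and $u\le t\le M$, then
\begin{equation}\label{eq:load}
\text{the elastic size arriving in $[u,t]$ is at least $t-u$.}
\end{equation}

Fix a deterministic blind algorithm. A burst of depth $i$ is \emph{wasteful} if its decoy is allotted volume at least $x_i/4$ during the burst. It is \emph{congested} if, when it ends, its elastic jobs have total remaining size at least $B_i/4$. Let $U$ and $Z$ be the total lengths of the wasteful and of the congested bursts, respectively. Write $(z)^+=\max\{z,0\}$.

\begin{lemma}\label{lem:burst}
Each burst is wasteful or congested with probability at least $1/2$.
\end{lemma}

\begin{lemma}\label{lem:UZ}
For every choice of the decoys, $F\ge\frac1{64}\big((U-M/16)^+\big)^2$ and $F\ge b^2Z/32$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:blind}.

\begin{proof}[Proof of Theorem \ref{thm:blind}]
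Offline, give each decoy one server from its arrival. It finishes within its own period, since $3B_i\le L_i$. Hence at most $b\le\epsilon N$ decoys are outstanding at any time. Run the elastic jobs in arrival order on the remaining share $1-\epsilon$. The elastic jobs of a burst then finish by the end of that burst, and every elastic job has flow time at most twice its size. The elastic jobs and the decoys each contribute at most $2M$, so $F_o\le4M$.

The periods of depth $b$ have total length $M(1-1/b)^b\le M/2$, and the bursts cover the rest of $[0,M]$. By Lemma \ref{lem:burst}, $\E[U+Z]\ge M/4$.

Case I: $\E[U]\ge M/8$. Lemma \ref{lem:UZ} and Jensen's inequality give $\E[F]\ge M^2/2^{14}=b^2M/2^{14}$.

Case II: $\E[Z]\ge M/8$. Lemma \ref{lem:UZ} gives $\E[F]\ge b^2M/2^8$.

Thus every deterministic blind algorithm has $\E[F]\ge b^2M/2^{14}$ on the random input. Averaging over the random bits of a randomized algorithm, we find a fixed input on which its ratio is at least $b^2/2^{16}=\Omega(1/\epsilon^2)$.
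\end{proof}

\subsection{Clairvoyant algorithms}
For linear two-phase jobs, consider the following version of shortest remaining processing time (SRPT). List the outstanding jobs by increasing total remaining work. Break ties in favour of jobs in an elastic phase, and then in a fixed order. Scan the list until no server is left. A job in an in-elastic phase receives one server, and a job in an elastic phase receives all remaining servers. A single-phase version of this rule was analyzed for simultaneous arrivals in \cite{berg20}, and an $O(1/\epsilon)$ bound is known for sequential jobs \cite{fm}.

\begin{theorem}\label{thm:srpt}
For linear two-phase jobs, every $N$ and every $\epsilon>0$, SRPT with speed $1+\epsilon$ satisfies $F\le(1+3/\epsilon)F_o$.
\end{theorem}

The proof, in Appendix \ref{app:srpt}, uses a potential function of the type introduced in \cite{bcp}. By Theorem \ref{thm:clair}, the order $1/\epsilon$ is optimal when $\epsilon\le10^{-3}$ and $N\ge20/\epsilon$.

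\section{Conclusions}
Without resource augmentation, and in the worst case over the number of servers, the optimal competitive ratio for multi-phase jobs with general speed-up functions is $\Theta(\sqrt n)$. Randomization, awareness of the current phase, and full clairvoyance change it by at most a constant factor. With speed $1+\epsilon$, LAPS is optimal up to a constant factor among blind algorithms, and for linear two-phase jobs clairvoyance saves a factor $\Theta(1/\epsilon)$. We leave open whether knowing only the current phase suffices for this saving, and whether the saving extends to general speed-up functions.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $F_j^o$ be the flow time of job $j$ with $\opt$, and $V_j^o\le F_j^o$ the volume that $\opt$ allots to it. Let $T$ be the total time during which \textsc{Cascade} has an outstanding job. We state five lemmas, which are proved in Appendix \ref{app:lemmas}. The first is the only place where the speed-up functions are used.

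\begin{lemma}\label{lem:volume}
For every job $j$ and every real $k\ge1$, the volume that \textsc{Cascade} allots to $j$ at times when its share is at most $1/k$ is at most $V_j^o+F_j^o/k$.
\end{lemma}

\begin{lemma}\label{lem:start}
$T\le2F_o$ and $n_0t_0\le6F_o$.
\end{lemma}

Call a time \emph{$(k,u)$-good} if the width is at least $k$ and every job with a positive share arrived at or after time $u$. Below, a \emph{moment} is any point of the execution after the start-up, possibly between two operations performed at the same instant.

\begin{lemma}\label{lem:marker}
At any moment $t$ and for each existing level $k\ge2$, there is a time $u_k\le t$ such that
\begin{enumerate}
\item[(i)] a queued job is in a level $\ge k$ if and only if it arrived at or after $u_k$;
\item[(ii)] the times in $[u_k,t]$ that are not $(k,u_k)$-good have total length at most $c_k+G/k\le2G/k$.
\end{enumerate}
\end{lemma}

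The next lemma is the key step. It bounds how long a given set of jobs can occupy a level, however much work they have left.

\begin{lemma}\label{lem:service}
Fix a moment $\tau$ and an existing level $k$. Let $S$ be the set of jobs in $Q_k$ and $G_\tau$ the estimate at that moment. Let $X$ be the total time after $\tau$ during which the width is $k$ and all $k$ jobs being served belong to $S$. Then $X\le4(G_\tau+F_o)/k$.
\end{lemma}

\begin{lemma}\label{lem:estimate}
At every moment, $|Q_k|\le44k$ for every level $k$, and $G\le16F_o$.
\end{lemma}

We also use a direct consequence of the rules: jobs enter each queue in arrival order, and never return to a queue that they have left.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $T_k$ be the total time with width $k$. We first show that
\begin{equation}\label{eq:Tk}
kT_k\le68\,nF_o/k .
\end{equation}
Assume $T_k>0$, and let $\tau_1$ be the first time with width $k$. Given $\tau_i$, let $S_i$ be the set of jobs in $Q_k$ at $\tau_i$. Let $\tau_{i+1}$ be the first later time at which the width is $k$ and a job outside $S_i$ is served, if there is such a time.

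Level $k$ is crowded at $\tau_i$, so $|S_i|\ge2k$. At $\tau_{i+1}$ a job that is behind all of $S_i$ in the queue order is among the $k$ oldest in $Q_k$. Hence more than $k$ jobs of $S_i$ leave $Q_k$ between $\tau_i$ and $\tau_{i+1}$. All jobs of the last set $S_i$ also leave eventually. Each job leaves $Q_k$ at most once, so there are at most $n/k$ times $\tau_i$. By Lemmas \ref{lem:service} and \ref{lem:estimate}, the time with width $k$ between $\tau_i$ and $\tau_{i+1}$, or after the last $\tau_i$, is at most $68F_o/k$. This proves \eqref{eq:Tk}.

Let $K$ be the power of two in $[4\sqrt n,8\sqrt n)$. Sums over $k$ range over powers of two, so $\sum_{k>K}1/k\le1/K$. The start-up contributes $n_0t_0\le6F_o$ to $F$. At a later time $t$, divide the outstanding jobs into three groups.

i) \emph{Levels $k\le w(t)$.} By Lemma \ref{lem:estimate}, they hold at most $88w(t)$ jobs. By \eqref{eq:Tk} and Lemma \ref{lem:start}, their contribution is at most
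\[
88\int w(t)\,dt\le88\Big(KT+\sum_{k>K}kT_k\Big)\le176KF_o+5984\,\frac{nF_o}{K}.
\]

ii) \emph{Levels $w(t)<k\le K$.} They are not crowded, so they hold at most $4K$ jobs. Their contribution is at most $4KT\le8KF_o$.

iii) \emph{Levels $k>\max\{w(t),K\}$.} While a job is in such a level, $c_k$ advances. This clock never exceeds $16F_o/k$, and it is not reset until the job has left $Q_k$. Each job therefore spends time at most $\sum_{k>K}16F_o/k\le16F_o/K$ in this group. The contribution is at most $16nF_o/K$.

Adding the contributions gives
\[
F\le\Big(6+184K+6000\,\frac nK\Big)F_o\le2250\sqrt n\,F_o. \qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{thm:main} also holds for DAG jobs when servers can be shared fractionally. When a job has $x$ servers and $r$ ready nodes, run each ready node at speed $\min\{1,x/r\}$. While $x\le r$, all allotted capacity does useful work, so these times account for volume at most $V_j^o$. While $x>r$, the longest remaining path shrinks at rate $1$, so these times have total length at most $F_j^o$. This gives Lemma \ref{lem:volume}, and the rest of the proof is unchanged. Theorem \ref{thm:clair} carries over as well, by representing an elastic phase as $N$ equal parallel nodes and an in-elastic phase as a single node.
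\end{remark}

\section{Proofs of Lemmas \ref{lem:volume}--\ref{lem:estimate}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:volume}]
As in \cite{edmonds}, we compare the two schedules on each piece of work. Index the work of $j$ by the amount $q$ processed before it, and let $\Gamma_q$ be the speed-up function there. For almost every $q$, let $y=y(q)$ and $z=z(q)$ be the shares with which the algorithm and $\opt$ process it. The volume to be bounded is the integral of $y/\Gamma_q(y)$ over the points $q$ processed by the algorithm with $0<y\le1/k$.

If $y\le z$, sub-linearity gives $y/\Gamma_q(y)\le z/\Gamma_q(z)$. If $z<y\le1/k$, monotonicity gives $y/\Gamma_q(y)\le1/(k\Gamma_q(z))$. The claim follows from
\[
\int\frac{z}{\Gamma_q(z)}\,dq\le V_j^o
\qquad\text{and}\qquad
\int\frac{dq}{\Gamma_q(z)}\le F_j^o. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:start}]
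The shares sum to $1$ whenever a job is outstanding. Lemma \ref{lem:volume} with $k=1$ therefore gives $T\le\sum_j(V_j^o+F_j^o)\le2F_o$. In particular, every job departs.

Each of the first $n_0$ jobs receives volume $t_0/n_0$ at share $1/n_0$ during the start-up. By Lemma \ref{lem:volume}, if such a job has $F_j^o\le t_0/4$, then $V_j^o\ge3t_0/(4n_0)$. All this volume is allotted by $\opt$ within $[0,t_0/4]$, so there are at most $n_0/3$ such jobs. The remaining ones give $F_o\ge\frac{2n_0}3\cdot\frac{t_0}4=n_0t_0/6$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:marker}]
The rules ensure $c_k\le G/k$. We maintain the times $u_k$ by induction over the execution. Let $\Delta_k$ denote the total length in (ii).

At the end of the start-up, set $u_k=0$ for each level $2\le k\le H$. All queued jobs are in $Q_H$, and $\Delta_k=t_0=G/H\le G/k$. When a level $k$ is created by arrivals at a later time $t$, set $u_k=t$, so that $\Delta_k=0$. Arrivals preserve (i), because they enter the highest level.

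Between events, if $w(t)\ge k$, then the time is $(k,u_k)$-good by (i). Otherwise $c_k$ and $\Delta_k$ both grow at rate $1$. Departures and doublings of $G$ preserve both properties. A move out of a level other than $k$ does not change the set of jobs in levels $\ge k$.

It remains to consider a move out of level $k$ at time $t$, which resets $c_k$ to $0$. If $k=H$, set $u_k=t$. Then $\Delta_k=0$, and (i) holds because arrivals at $t$ have not yet been queued. If $k<H$, set $u_k=u_{2k}$. Since $Q_k$ is now empty, (i) follows from (i) for level $2k$. Every $(2k,u_{2k})$-good time is $(k,u_{2k})$-good, so
\[
\Delta_k\le\Delta_{2k}\le c_{2k}+\frac G{2k}\le\frac Gk. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:service}]
We have $X\le T\le2F_o$, which settles $k=1$. For $k\ge2$, let $u=u_k$ be given by Lemma \ref{lem:marker} at moment $\tau$. Let $J$ be the set of jobs that arrive in $[u,\tau]$. By (i), $S\subseteq J$.

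Consider the $(k,u)$-good times in $[u,\tau]$ together with the times counted in $X$. At almost all of these times, the whole resource goes to jobs of $J$, in shares of at most $1/k$. Let $v_j$ be the volume that job $j$ receives at these times. By (ii),
\begin{equation}\label{eq:lower}
\sum_{j\in J}v_j\ge(\tau-u)-\frac{2G_\tau}k+X .
\end{equation}

Let $J_1$ be the set of jobs in $J$ that $\opt$ finishes by time $\tau+X/2$. For $j\in J_1$, Lemma \ref{lem:volume} gives $v_j\le V_j^o+F_j^o/k$. Since $\opt$ processes these jobs entirely within $[u,\tau+X/2]$, we have $\sum_{j\in J_1}V_j^o\le\tau-u+X/2$.

A job $j\in J\setminus J_1$ has $F_j^o\ge\tau-a_j+X/2$. The times under consideration that come after $a_j$ have total length at most $\tau-a_j+X$. Hence
\[
v_j\le\frac{\tau-a_j+X}k\le\frac{2F_j^o}k .
\]
Summing over both kinds of jobs,
\begin{equation}\label{eq:upper}
\sum_{j\in J}v_j\le(\tau-u)+\frac X2+\frac{2F_o}k .
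\end{equation}
Comparing \eqref{eq:lower} and \eqref{eq:upper} gives $X\le4(G_\tau+F_o)/k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:estimate}]
At most $k$ jobs are placed directly in $Q_k$, and all of them are placed there before level $2k$ exists. Every other job enters $Q_k$ by a move from $Q_{2k}$.

Each such move carries fewer than $4k$ jobs. Indeed, $c_{2k}$ was advancing just before it expired, so level $2k$ was not crowded. By the order of operations, no job is added to $Q_{2k}$ at that instant before the move. A move into $Q_k$ is made only when $|Q_k|\le40k$, so $|Q_k|\le44k$ always.

The initial estimate satisfies $Ht_0\le2n_0t_0\le12F_o$ by Lemma \ref{lem:start}. It thus suffices to show that $G\le8F_o$ just before any doubling. Suppose that $c_{2k}$ expires at time $t$, with current estimate $G$, and that $|Q_k|>40k$. Let $j$ be the $2k$-th oldest job in $Q_k$. Let $\tau$ be the moment just after the operation that put $j$ in $Q_k$, and define $S$, $G_\tau$ and $X$ as in Lemma \ref{lem:service}.

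The $2k$ oldest jobs in $Q_k$ at time $t$ have all been there since $\tau$. So level $k$ is crowded throughout $[\tau,t]$, and $c_{2k}$ advances in this interval only when the width is exactly $k$. At such a time the jobs being served precede $j$ in the queue, and hence belong to $S$. It follows that $X$ is at least the total advance of $c_{2k}$ in $[\tau,t]$.

More than $38k$ jobs are behind $j$ at time $t$. At most $4k$ of them entered with $j$ in a move, or were placed in $Q_k$ directly. (If $j$ entered by a move, no job was placed directly after it.) So more than $32k$ of them entered by moves after $\tau$, and there were at least nine such moves. Between two consecutive moves, $c_{2k}$ advances by at least $G_\tau/(2k)$. Between the last move and $t$, it advances by $G/(2k)$. Using Lemma \ref{lem:service},
\[
8\cdot\frac{G_\tau}{2k}+\frac G{2k}\le X\le\frac{4G_\tau+4F_o}k .
\]
Hence $G\le8F_o$.
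\end{proof}

\section{Proofs of Lemmas \ref{lem:burst} and \ref{lem:UZ}}\label{app:blind}

\begin{proof}[Proof of Lemma \ref{lem:burst}]
Consider a burst of depth $i$, and condition on the decoys of all earlier bursts. Run the algorithm on a hypothetical input in which all $b$ candidates of this burst are elastic with size $x_i$. Let $P$ be the set of candidates that are allotted volume at least $x_i/4$ during the burst in this run. The set $P$ does not depend on the choice of the decoy.

An elastic candidate cannot depart before it has been allotted volume $x_i/\lambda>x_i/4$. The decoy cannot depart during the burst, since $2B_i/(1+\epsilon)>B_i$. As the algorithm is blind, the real run with decoy $j$ agrees with the hypothetical run until $j$ has been allotted volume $x_i/4$ or the burst ends.

If $|P|\ge b/2$, the decoy lies in $P$ with probability at least $1/2$, and then the burst is wasteful.

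If $|P|\le b/2-1$, the decoy lies outside $P$ with probability at least $1/2$. In that event the two runs agree throughout the burst, and at least $b/2$ elastic candidates lie outside $P$. Each of them ends the burst with remaining size at least $x_i-\lambda x_i/4\ge x_i/2$. Their total is at least $B_i/4$, so the burst is congested.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:UZ}]
The decoys are allotted volume at least $U/(4b)$ in $[0,M]$. The remaining elastic size $R$ at time $M$ therefore satisfies
\[
R\ge M-\lambda\Big(M-\frac U{4b}\Big)\ge\frac U{4b}-\frac M{64b}=\frac{U-M/16}{4b}.
\]
After time $M$ the remaining elastic size falls at rate at most $2$, and no job has size above $x_0=1/b^2$. Hence $F\ge b^2\int_0^{R/2}(R-2t)\,dt=b^2R^2/4$. This gives the first inequality.

For $0\le i<b$, let $R_i(t)$ be the total remaining size of the outstanding elastic jobs of depth at least $i$. Since $x_{i+1}\le x_i/2$, a job of depth $d$ contributes at most $\sum_{i\le d}x_d/x_i\le2$ to $\sum_iR_i(t)/x_i$. Therefore
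\begin{equation}\label{eq:scales}
2F\ge\sum_{i=0}^{b-1}\int\frac{R_i(t)}{x_i}\,dt .
\end{equation}

Suppose that the burst of a period of depth $i$ is congested. The rest of this period has length at least $bB_i/2$, and all jobs that arrive in it have depth above $i$. Applying \eqref{eq:load} from the end of the burst, we get throughout this time
\[
R_i(t)\ge\frac{B_i}4-(\lambda-1)L_i\ge\frac{B_i}8=\frac{bx_i}8 .
\]
This period thus contributes at least $b^2B_i/16$ to the $i$-th integral in \eqref{eq:scales}. Periods of equal depth do not overlap, so summing over the congested bursts gives $2F\ge b^2Z/16$.
\end{proof}

\section{Proof of Theorem \ref{thm:srpt}}\label{app:srpt}
Put $s=1+\epsilon$. Let $p_j$ and $p_j^o$ be the total remaining work of job $j$, divided by $N$, with SRPT and with $\opt$. Let $n(t,q)$ and $n_o(t,q)$ count the outstanding jobs with $p_j\ge q$ and with $p_j^o\ge q$, respectively. Consider the potential function
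\begin{align*}
\Phi(t)&=\frac12\int_0^\infty\big(n(t,q)-n_o(t,q)\big)^2dq\\
&=\frac12\sum_{i,j}\min\{p_i,p_j\}-\sum_{i,j}\min\{p_i,p_j^o\}+\frac12\sum_{i,j}\min\{p_i^o,p_j^o\},
\end{align*}
where each index ranges over the outstanding jobs of the corresponding schedule. It is zero initially and finally, and it does not jump at arrivals or departures. We bound the drift of its three terms at almost every time.

Let $h(t)$ be the number of jobs that SRPT is serving in an in-elastic phase, and suppose that $n(t)>0$. Numbering the jobs in list order, the first term equals $\sum_r(n(t)-r+\frac12)p_r$. If all servers are used, the jobs being served are among the first $h(t)+1$, and their values $p_r$ fall at total rate $s$. The drift of the first term is then at most $-s(n(t)-h(t)-1)$. If some server is unused, then $h(t)=n(t)$, and the same bound holds because the drift is non-positive.

The quantity $\min\{p_i,p_j^o\}$ falls no faster than $p_i+p_j^o$. The sums $\sum_ip_i$ and $\sum_jp_j^o$ fall at rates at most $s$ and $1$. So the second term, with its sign, has drift at most $s\,n_o(t)+n(t)$. The third term has non-positive drift. When $n(t)=0$, only the third term is present. In all cases,
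\begin{equation}\label{eq:drift}
\epsilon\,n(t)+\frac{d\Phi(t)}{dt}\le s\,h(t)+s\,\mathbf 1\{n(t)>0\}+s\,n_o(t).
\end{equation}

The integral of $s\,h(t)$ is the total length of all in-elastic phases, which is at most $F_o$. Whenever $n(t)>0$, the first job of the list runs at $s$ times the highest rate at which $\opt$ can process its current phase. So the integral of $s\,\mathbf 1\{n(t)>0\}$ is also at most $F_o$. Integrating \eqref{eq:drift} gives $\epsilon F\le(2+s)F_o=(3+\epsilon)F_o$. \qed

\end{document}
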